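# Thermodynamic Bounds on Finite-Time Information Gain for Finite Memories with Arbitrary Networks and Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

The dissipation of a fast measurement depends on how the memory is wired and how it is prepared. For finite-state Markov jump measurements without back action, we bound the information gained at a given Wasserstein distance, for every transition network and every initial distribution. The bound contains that of Nagase and Sagawa, which assumes a blank memory. If the network does not depend on the measured value, every blank memory comes within $\ln 2$ of our bound, and within the optimal constant $1/e$ when the measured values are equiprobable. Every initially uncorrelated memory with such a network comes within a logarithmic term, whose order is optimal. When the memory can be designed, we find the exact optimum. In particular, initial randomness can reduce the finite-time dissipation of a weak measurement of a fair bit, at fixed mobility, by a factor approaching four.

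## I. Introduction

A memory that acquires information about a system has to pay a thermodynamic cost [1,2]. In finite time there is an additional dissipation, whose minimum between two given distributions is determined by optimal transport [3–6]. For a discrete memory that gains mutual information $\Delta I$ in time $\tau$, the cost obeys

$$\Sigma^Y\ \ge\ \Delta I+\mathcal W f\!\left(\frac{\mathcal W}{D\tau}\right),\tag{1}$$

where $\mathcal W$ is the Wasserstein distance, $D$ is a kinetic scale and $f$ is increasing. To turn (1) into a price of information, one must know how large $\Delta I$ can be at a given $\mathcal W$.

Nagase and Sagawa [7] answered this for a *blank* memory, one that starts in a definite state. Their bound is attained when sufficiently many states are a single jump away from that state. Later work treated feedback after an error-free measurement [8], variational conditions for Langevin systems [9], and a blank two-state memory that reads noisy data [10].

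Two limitations remain. First, the bound of Ref. [7] does not depend on the transition network. It allows any amount of information to be written with one jump on average, which a register of two-state devices cannot do. Second, a memory at positive temperature is not blank, and we show that the bound can then be violated.

In this paper we remove both limitations for finite memories. Our main theorem bounds $\Delta I$ for every network and every initial distribution, and is never weaker than Ref. [7] in the setting of that work. Computing the exact optimum of a given memory is NP-hard even for a blank star with few states [11], so we ask how closely the bound can be approached. For networks independent of the measured value, the deficit is at most a constant for a blank memory, and at most logarithmic for an uncorrelated one. A second theorem gives the exact optimum over all memories with prescribed limits on their connectivity, and over all uncorrelated memories.

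Several ideas come from information theory. Our use of majorization follows the fixed-marginal Fano inequalities of Ho and Verdú [12] and Sakai [13], and the bounds of Cicalese, Gargano and Vaccaro on the entropy of a function [14]. The constant $\ln2$ also follows from the coupling theorem of the latter authors [15]. Our rounding is of the type introduced by Shmoys and Tardos [16], and the constant $1/e$ occurs in related allocation and coupling problems [17,18]. For mixed memories we adapt the random labelling of Ahlswede and Zhang [19] and the smallest-mark selection of Li and El Gamal [20].

Section II fixes the setting. Section III states the theorems, describes the final distributions that approach the bound, and deduces two speed limits. Section IV treats quantum dots, and Section V lists what remains open. The proofs are in the appendices.

## II. Setup

### A. Stochastic thermodynamics of the memory

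The measured system $X$ takes values $x=1,\dots,n$, where $n\ge2$, with probabilities $p_1\ge\dots\ge p_n>0$. It does not change during the measurement.

The memory $Y$ jumps along the edges of a finite undirected graph, its *network*, which need not be connected. The rates depend on $x$ and on time, and obey local detailed balance at inverse temperature $\beta$. We take the network to be the same for all $x$. If it is not, our upper bounds on $\Delta I$ hold with the union of the networks, because adding edges cannot increase distances.

The initial distribution $p_0^{XY}$ is arbitrary. We write $\mu_y=p_0^Y(y)$, and $r^y$ for the initial distribution of $X$ given $Y=y$. Sums over $y$ run over the *occupied* states, those with $\mu_y>0$. The memory is *uncorrelated* if every $r^y$ equals $p$, and *blank* if only one state is occupied.

Let $\eta(t)=-t\ln t$, $S(q)=\sum_k\eta(q_k)$ and $h(t)=\eta(t)+\eta(1-t)$. The information gain is $\Delta I=I(X;Y_\tau)-I(X;Y_0)$. If the memory absorbs heat $\mathcal Q$, the entropy production and the cost of the memory are

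$$\Sigma^{XY}=\Delta S^{XY}-\beta\mathcal Q,\qquad \Sigma^Y=\Delta S^Y-\beta\mathcal Q=\Sigma^{XY}+\Delta I.$$

### B. Transport distance and known bounds

Let $\operatorname{dist}(y,y')$ be the graph distance, which is infinite between components. The Wasserstein distance is

$$\mathcal W=\min\mathbb E\operatorname{dist}(Y_0,Y_\tau),\tag{2}$$

minimized over triples with $(X,Y_0)\sim p_0^{XY}$ and $(X,Y_\tau)\sim p_\tau^{XY}$.

Let $j^\pm$ be the two one-way fluxes on an edge for a given $x$. The activity is $a_t=\sum(j^++j^-)$ and the mobility is $m_t=\sum(j^+-j^-)/\ln(j^+/j^-)$, summed over edges and over $x$. It is known [3,4,7] that

$$\Sigma^{XY}\ge\mathcal W f\!\left(\frac{\mathcal W}{D\tau}\right).\tag{3}$$

Here $f(z)=z$ if $D$ is the time average $\langle m\rangle_\tau$, and $f(z)=2\tanh^{-1}z$ if $D=\langle a\rangle_\tau>\mathcal W/\tau$. When the rates are freely controllable and unbounded, the right-hand side is the infimum over protocols with the given endpoints and $D$.

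For a given network and initial distribution, we study the optimal gain

$$I^*(W)=\max\{\Delta I:\ \mathcal W\le W\},$$

where the maximum is over final distributions.

We recall the theorem of Ref. [7]. For a distribution $r$ and $0\le w<1$, let $\tilde r_w$ be obtained by keeping the largest entries of $r$ up to total mass $1-w$, the last one possibly in part, and normalizing. Set

$$I_r(w)=S(r)-(1-w)S(\tilde r_w),\tag{4}$$

and $I_r(w)=S(r)$ for $w\ge1$. This function is continuous and nondecreasing. If $X\sim r$ and $Y$ differs from a fixed state with probability at most $w$, then $I(X;Y)\le I_r(w)$ [7, Proposition A1 and Lemma A1].

## III. Bound on the information gain and the energy cost

### A. Main theorem

The network enters through *distance lists*. For a state $y$, let $d^y=(d_1^y,\dots,d^y_n)$ be the distances from $y$ to its $n$ nearest states in increasing order, so that $d_1^y=0$. Ties are broken in a fixed way. Missing entries are $\infty$, with $0\cdot\infty=0$.

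Write $r_{[k]}$ for the sum of the $k$ largest entries of $r$. We say that $q$ majorizes $r$, written $q\succ r$, if $q_{[k]}\ge r_{[k]}$ for all $k$. For a distance list $d$, define

$$\Phi_{r,d}(w)=\max\{S(q):\ q_1\ge\dots\ge q_n,\ \ q\succ r,\ \ d\cdot q\le w\},\tag{5}$$

where $q$ is a probability vector.

The maximizer can be drawn. Plot $r_{[k]}$ against $\sum_{j\le k}e^{-\lambda d_j}$ and take the least concave curve above these points. Its increments form the optimal $q$, and varying $\lambda\ge0$ varies $w$. Proposition A1 gives the precise statement.

Our bound distributes the available distance among the initial states:

$$\mathcal B(W)=\max_{\substack{w_y\ge0\\ \sum_y\mu_yw_y\le W}}\ \sum_y\mu_y\min\{I_{r^y}(w_y),\ \Phi_{r^y,d^y}(w_y)\}.\tag{6}$$

**Theorem 1.** *For every network, every initial distribution and every $W\ge0$,*

$$I^*(W)\le\mathcal B(W).\tag{7}$$

*(i) If the memory is blank, then*

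$$\mathcal B(W)-I^*(W)\le\min\{\ln2,\ 1/e+10p_2\}.\tag{8}$$

*If moreover $p$ is uniform, the difference is at most $1/e$. Its supremum over uniform $p$, networks and $W$ is exactly $1/e$.*

*(ii) If the memory is uncorrelated, then*

$$\mathcal B(W)-I^*(W)\le2\ln[2+\mathcal B(W)]+2.\tag{9}$$

*There is a sequence of uncorrelated examples with $\mathcal B\to\infty$ and $\mathcal B-I^*\ge\ln\mathcal B-O(1)$.*

For a blank memory with list $d$, the bound is $\min\{I_p(W),\Phi_{p,d}(W)\}$, so (7) contains the theorem of Ref. [7]. Section IV shows that the improvement can be arbitrarily large. By (9), the ratio $I^*/\mathcal B$ tends to one as $\mathcal B\to\infty$, uniformly over networks, distributions $p$ and uncorrelated preparations.

If the memory can be designed, there is no deficit. Put $P_k=p_{[k]}$. Let $\hat I_p$ be the polygon through the points

$$\Big(1-P_k,\ \ \eta(P_k)+\sum_{x>k}\eta(p_x)\Big),\qquad k=n,\dots,1,\tag{10}$$

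continued by the constant $S(p)$ for $W\ge1-p_1$.

**Theorem 2.** *Fix $p$ and $W\ge0$.*

*(a) Let $d$ be the distance list of a state of a network $G$. Consider all memories and initial distributions, correlated or not, whose occupied states satisfy $d^y\ge d$ entrywise. The maximum of $I^*(W)$ over them is $\Phi_{p,d}(W)$. It is attained on at most $n$ disjoint copies of $G$.*

*(b) The maximum of $I^*(W)$ over all uncorrelated memories is $\hat I_p(W)$. It is attained with at most $n+1$ states, at most two of them occupied. Between consecutive points of (10), $\hat I_p(W)>I_p(W)$.*

Part (b) shows that the bound of Ref. [7] fails for mixed memories, and gives its exact replacement.

Part (a) also applies to feedback. Since (2) is symmetric in the two times, $\Phi_{p,d}(\mathcal W)$ bounds the *loss* of information whenever $d^y\ge d$ for all states. For $d=(0,1,\dots,1)$ this condition always holds, and $\Phi_{p,d}$ is the Fano function of Refs. [12,13]. Exchanging $X$ and $Y$ then gives the feedback bound of Ref. [8] without its assumption of an error-free measurement.

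### B. Final distributions that approach the bound

For a blank memory, let $q$ attain (5). Divide the unit interval once according to $p$ and once according to $q$. Select a point at the same relative position in every $p$-interval. If the point of $x$ falls in the $k$th $q$-interval, move the memory to its $k$th nearest state. Averaged over the position, this rule loses at most $1/e$ of $S(q)$. Two such rules can be joined into one that meets the distance constraint.

For a mixed memory, the reader of the final state does not know where the memory started. We therefore give each state a random score for each value of $x$. The memory moves to the best-scoring state in a neighborhood of its starting point, whose size is drawn from $q$. The final state then carries information about $x$ by itself.

In Theorem 2(b), the initial state acts as a coin that chooses between two protocols of Ref. [7]. Because the final state retains the coin whenever it does not reveal $x$, the two gains are averaged without loss.

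### C. Speed limits for fixed mobility and fixed activity

Let $W_{\mathcal B}(I)=\inf\{W\ge0:\mathcal B(W)\ge I\}$. Theorem 1 gives $\mathcal W\ge W_{\mathcal B}(\Delta I)$, and (3) then yields

$$\Sigma^Y\ge\Delta I+\frac{W_{\mathcal B}(\Delta I)^2}{\tau\langle m\rangle_\tau},\tag{11}$$

$$\Sigma^Y\ge\Delta I+2W_{\mathcal B}(\Delta I)\tanh^{-1}\frac{W_{\mathcal B}(\Delta I)}{\tau\langle a\rangle_\tau}.\tag{12}$$

These hold for every network and initial distribution.

Conversely, with free control of the rates, any dissipation budget larger than $Wf(W/D\tau)$ suffices to gain $I^*(W)$. For blank and uncorrelated memories, the speed limits are therefore reached up to the information deficits (8) and (9). For the optimal memories of Theorem 2 they are reached as infima, with no deficit.

## IV. Example: Quantum dots

### A. A register of dots

Let the memory consist of $N$ single-level dots that exchange electrons with a reservoir one at a time. Its network is the $N$-dimensional cube. Let $X$ consist of $N$ independent fair bits.

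Every $q$ majorizes the uniform distribution, so the maximizer in (5) is the Gibbs distribution of the Hamming distance. Hence

$$\Phi_{p,d}(Nw)=Nh(w),\qquad0\le w\le\tfrac12.$$

By Theorem 2(a), gaining $Nh(w)$ from any initial distribution requires

$$\Sigma^{XY}\ge\frac{N^2w^2}{\tau\langle m\rangle_\tau}.$$

The corresponding term in Ref. [7] never exceeds $1/(\tau\langle m\rangle_\tau)$.

For $Nw\ge1$ we have $I_p(Nw)=N\ln2$, so $\mathcal B(Nw)=Nh(w)$ for every uncorrelated preparation. A blank register can thus gain at least $Nh(w)-1/e$. A register in any uncorrelated state, such as a thermal state of interacting dots, can gain at least $Nh(w)-2\ln(2+N)-2$. The leading term agrees with the asymptotic capacity of write-efficient memories [19].

If each blank dot instead reads its own bit by the protocol of Ref. [7], the gain is $N[h(w)-\frac12h(2w)]$. For small $w$ this is about $Nw\ln2$, against $Nw\ln(1/w)$ for the collective measurement. The collective protocol does require rates that depend on the whole of $x$.

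### B. One dot with an inert state

For one fair bit, $I_p(W)=h(W)-\frac12h(2W)$ and $\hat I_p(W)=2W\ln2$ for $W\le\frac12$. The larger value is attained by a dot with a third, inert state. Initially the memory is inert with probability $1-2W$ and empty otherwise. An empty dot is filled exactly when $x=2$.

At $W=1/4$ this memory gains $0.347$ nats, whereas no blank memory gains more than $0.216$. As $W\to0$ we have $I_p(W)\simeq W\ln2$. A given small gain therefore needs asymptotically half the distance, and a quarter of the finite-time dissipation at fixed mobility.

## V. Discussion

We have bounded the information gain of a finite memory in terms of its distance lists and its initial distribution, and obtained the speed limits (11) and (12). Sparse connectivity can raise the dissipation by an unbounded factor, while initial randomness can lower it.

For a prescribed memory, we determine the optimum only up to the terms in Theorem 1, and we make no claim of tightness for a prescribed correlated state. We do not know whether the term $10p_2$ in (8) can be removed, or what the best coefficient of the logarithm in (9) is. Bounded rates, back action and Langevin dynamics are outside the present analysis.

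## Appendix A: Derivation of the upper bounds

### 1. Proof of inequality (7)

Take a triple attaining (2), with $\mathcal W\le W$. Put $w_y=\mathbb E[\operatorname{dist}(y,Y_\tau)\mid Y_0=y]$, so that $\sum_y\mu_yw_y\le W$. By the chain rule,

$$\Delta I\le I(X;Y_0,Y_\tau)-I(X;Y_0)=\sum_y\mu_y\,I(X;Y_\tau\mid Y_0=y).$$

Condition on $Y_0=y$ from now on. Since $\Pr(Y_\tau\ne y)\le w_y$, the theorem of Ref. [7] gives $I(X;Y_\tau)\le I_{r^y}(w_y)$.

To obtain the other bound, realize $Y_\tau$ as $F(X)$ with a random map $F$ independent of $X$. This is done by drawing each $F(x)$ from the law of $Y_\tau$ given $X=x$. For a fixed map $F$, let $q^F$ be the law of $F(X)$ in decreasing order. It has at most $n$ nonzero entries.

The $k$ likeliest values of $X$ are mapped to at most $k$ states, so $q^F\succ r^y$. By the rearrangement inequality,

$$d^y\cdot q^F\le\sum_xr^y_x\operatorname{dist}(y,F(x)).$$

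The average $q=\mathbb Eq^F$ is therefore decreasing, majorizes $r^y$, and satisfies $d^y\cdot q\le w_y$. Independence of $F$ and concavity of $S$ give

$$I(X;Y_\tau)\le I(X;Y_\tau\mid F)=\mathbb ES(q^F)\le S(q)\le\Phi_{r^y,d^y}(w_y).$$

Averaging the smaller of the two bounds over $y$ proves (7). ∎

### 2. The explicit form of $\Phi$

Let $\ell$ be the smaller of the number of positive entries of $r$ and the number of finite entries of $d$. Every feasible $q$ in (5) vanishes beyond $\ell$.

For $\lambda\ge0$, put $Z_k=\sum_{j\le k}e^{-\lambda d_j}$. Let $C$ be the least concave majorant of the points $(Z_k,r_{[k]})$, $0\le k<\ell$, and $(Z_\ell,1)$. Define $q_k^\lambda=C(Z_k)-C(Z_{k-1})$ for $k\le\ell$.

**Proposition A1.** *We have $\Phi_{r,d}(d\cdot q^\lambda)=S(q^\lambda)$. The values $d\cdot q^\lambda$ cover $(0,d\cdot q^0]$, and $\Phi_{r,d}(w)=S(q^0)$ for $w\ge d\cdot q^0$.*

*Proof.* The slopes of $C$ are positive and nonincreasing. Thus $q^\lambda$ is decreasing and majorizes $r$.

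The numbers $\gamma_k=\ln(e^{-\lambda d_k}/q^\lambda_k)$ are nondecreasing. We have $\gamma_{k+1}>\gamma_k$ only at a corner of $C$, where $q^\lambda_{[k]}=r_{[k]}$. For any decreasing $q\succ r$ that vanishes beyond $\ell$, Gibbs' inequality and summation by parts give

$$S(q)-\lambda\,d\cdot q\le\sum_kq_k\gamma_k=\gamma_\ell-\sum_{k<\ell}q_{[k]}(\gamma_{k+1}-\gamma_k)\le S(q^\lambda)-\lambda\,d\cdot q^\lambda.$$

This proves the first claim and, for $\lambda=0$, the last. Taking $q=(1,0,\dots,0)$ gives $\lambda\,d\cdot q^\lambda\le\ln\ell$. Hence $d\cdot q^\lambda$, which is continuous in $\lambda$, tends to zero. ∎

### 3. Proof of Theorem 2

*(a)* Let $w_y$ attain (6), and let $q^y$ attain $\Phi_{r^y,d^y}(w_y)$. The vector $\bar q=\sum_y\mu_yq^y$ is decreasing and satisfies $d\cdot\bar q\le W$. It also satisfies

$$\bar q_{[k]}\ge\sum_y\mu_yr^y_{[k]}\ge\sum_y\mu_y\sum_{x\le k}r^y_x=P_k.$$

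Consequently $I^*\le\mathcal B\le\sum_y\mu_yS(q^y)\le S(\bar q)\le\Phi_{p,d}(W)$.

For equality, let $q$ attain $\Phi_{p,d}(W)$. Since $q\succ p$, the vector $p$ is a convex combination of permutations of $q$ [21]:

$$p_x=\sum_j\mu_j\,q_{\sigma_j(x)}.$$

By Carathéodory's theorem, $n$ terms suffice. Take one copy of $G$ for each $j$, and let $o_j$ be its state with list $d$. Prepare $p_0^{XY}(x,o_j)=\mu_jq_{\sigma_j(x)}$, and move the memory from $o_j$ to its $\sigma_j(x)$th nearest state.

The mean distance is $d\cdot q\le W$. The conditional entropy of $X$ given the memory is $S(q)$ initially and zero finally, so $\Delta I=S(q)$.

*(b)* For $P_{k-1}\le1-W\le P_k$ with $k\ge2$, definition (4) reads

$$I_p(W)=\eta(1-W)-\eta(1-W-P_{k-1})+\sum_{x\ge k}\eta(p_x).$$

This function passes through the points (10). Its second derivative is $(1-W-P_{k-1})^{-1}-(1-W)^{-1}>0$, so it lies strictly below $\hat I_p$ between them.

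The slope of $\hat I_p$ on this segment is $h(t_k)/t_k>0$, where $t_k=p_k/P_k$. As $W$ increases, $k$ decreases and $t_k$ increases. Since $h(t)/t$ is decreasing, $\hat I_p$ is concave and nondecreasing. For an uncorrelated memory, Jensen's inequality now gives

$$I^*(W)\le\mathcal B(W)\le\sum_y\mu_y\hat I_p(w_y)\le\hat I_p(W),$$

where $w_y$ attains (6).

For equality it suffices to treat $W\le1-p_1$. Write $W=\alpha(1-P_k)+(1-\alpha)(1-P_{k-1})$. Take two states $o,o'$ with initial probabilities $\alpha,1-\alpha$, both adjacent to further states $v_k,\dots,v_n$. Move from $o$ to $v_x$ if $x>k$, move from $o'$ to $v_x$ if $x\ge k$, and otherwise stay.

The mean distance is $W$. Each $v_x$ reveals $x$, so only $o$ and $o'$ contribute to the final conditional entropy. The gain is $\alpha I_p(1-P_k)+(1-\alpha)I_p(1-P_{k-1})=\hat I_p(W)$. ∎

## Appendix B: Blank memories

Let $d$ be the list of the blank state, and let $q$ attain $\Phi_{p,d}(W)$, so that $\mathcal B(W)\le S(q)$. We label states by their rank $k$ in the list, and use only ranks with $q_k>0$. It suffices to construct channels $X\to K$ with $\mathbb Ed_K\le d\cdot q$ and $I(X;K)$ close to $S(q)$.

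### 1. The interval coupling and the constant $\ln2$

Put $Q_k=q_{[k]}$ and $P_0=Q_0=0$. For $u\in[0,1)$, define

$$\varphi_u(x)=k\quad\text{if}\quad Q_{k-1}\le P_{x-1}+up_x<Q_k.$$

Let $U$ be uniform and independent of $X$, and set $K=\varphi_U(X)$. Then

$$K\sim q,\qquad K\le X,\tag{B1}$$

where the inequality follows from $Q_x\ge P_x$.

Define $x(k)$ by $P_{x(k)-1}\le Q_{k-1}<P_{x(k)}$. Majorization gives $x(k)\ge k$, and therefore

$$\sum_kp_{x(k)}\le1.\tag{B2}$$

Given $X=x$, the rank $K$ takes at most $1+c_x$ values, where $c_x=\#\{k:x(k)=x\}$. By Jensen's inequality and (B2),

$$S(K\mid X)\le\sum_xp_x\ln(1+c_x)\le\ln\Big(1+\sum_xp_xc_x\Big)\le\ln2.$$

Thus $I(X;K)\ge S(q)-\ln2$.

### 2. Deterministic rules lose $1/e$ on average

Let $L(u)$ be the law of $\varphi_u(X)$, so that $\int_0^1L(u)\,du=q$.

**Lemma B1.** $\displaystyle\int_0^1S(L(u))\,du\ge S(q)-1/e$.

*Proof.* For $P_{x-1}\le t<P_x$, the probability that $P_{X-1}+up_X<t$ equals

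$$P_{x-1}+p_x\,\mathbf 1[u<(t-P_{x-1})/p_x].$$

For $t=1$ it equals one. Subtracting the values at $t=Q_k$ and $t=Q_{k-1}$ gives

$$L_k(u)=\text{const}+b\,\mathbf 1[u<s']-a\,\mathbf 1[u<s],\qquad a=p_{x(k)}\ge b\ge0,$$

for some thresholds $s,s'$. If $s'\le s$, the variable part takes values in $\{b-a,-a,0\}$. Otherwise it takes values in $\{b-a,b,0\}$. In both cases $L_k(U)=c+T$ with a constant $c\ge0$ and $0\le T\le a$.

The function $\eta(c+t)-\eta(t)$ is convex, and $\eta(T)\ge-T\ln a$. Hence

$$\mathbb E\eta(L_k)-\eta(q_k)\ge\mathbb E\eta(T)-\eta(\mathbb ET)\ge-a\,\eta(\mathbb ET/a)\ge-a/e.$$

Summing over $k$ and using (B2) completes the proof. ∎

### 3. Meeting the distance constraint

There are finitely many distinct maps $\varphi_u$. Maximize the average entropy over their mixtures with average distance $d\cdot q$. This linear program has two equality constraints, so some optimum uses at most two maps.

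Call them $\varphi^-$ and $\varphi^+$, ordered by $u$, with output laws $L^\pm$ and weights $1-\alpha$ and $\alpha$. By Lemma B1,

$$(1-\alpha)S(L^-)+\alpha S(L^+)\ge S(q)-1/e.\tag{B3}$$

By construction,

$$1=\varphi^-(1)=\varphi^+(1)\le\varphi^-(2)\le\varphi^+(2)\le\varphi^-(3)\le\cdots.\tag{B4}$$

Put $\delta_x=p_x(d_{\varphi^+(x)}-d_{\varphi^-(x)})\ge0$. If all $\delta_x$ vanish, or if $\alpha\in\{0,1\}$, one of the two maps is already the required channel.

Otherwise, arrange consecutive closed arcs of lengths $\delta_1,\dots,\delta_n$ into a circle. Place an arc covering the fraction $\alpha$ of the circle at a uniformly random position, and call it the window. Let $z_x$ be the fraction of arc $x$ in the window. If $\delta_x=0$, let $z_x$ indicate whether that point is covered. Then $\mathbb Ez_x=\alpha$ and $\sum_xz_x\delta_x=\alpha\sum_x\delta_x$.

For a given window, send $x$ to $\varphi^+(x)$ with probability $z_x$, and to $\varphi^-(x)$ otherwise. This channel has mean distance exactly $d\cdot q$.

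Almost surely, each end of the window lies in the interior of one arc of positive length. Call the corresponding values of $x$ exceptional. There are at most two, neither equals $1$, and all other $z_x$ are $0$ or $1$. Hence

$$S(K\mid X)\le2p_2\ln2.\tag{B5}$$

The output law is $L_k=a_k+b_k$, where

$$a_k=\sum_{\varphi^-(x)=k}(1-z_x)p_x\le L^-_k,\qquad b_k=\sum_{\varphi^+(x)=k}z_xp_x\le L_k^+.$$

Omitting terms with zero coefficient, we write

$$S(L)=-\sum_k\big(a_k\ln L_k^-+b_k\ln L_k^+\big)-\sum_k\varepsilon_k,\qquad\varepsilon_k=a_k\ln\frac{L_k}{L_k^-}+b_k\ln\frac{L_k}{L_k^+}.$$

The first term, averaged over the window, is the left-hand side of (B3).

To bound $\varepsilon_k$, let $J_k$ be the set of $x$ that at least one of the two maps sends to $k$. By (B4), $J_k$ is an interval. Each map sends at most one member of $J_k$ elsewhere, and that member is not $x=1$. Thus $L_k\le L_k^\pm+p_2$, and $\ln(1+t)\le t$ gives $\varepsilon_k\le2p_2$.

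If $J_k$ has no exceptional member, its arcs form a connected set containing no end of the window. Then $z$ is identically $0$ or identically $1$ on $J_k$, and $\varepsilon_k=0$. Each $x$ belongs to at most two sets $J_k$, so at most four $\varepsilon_k$ are nonzero.

Together with (B3) and (B5), this shows that some window gives

$$I(X;K)\ge S(q)-1/e-(8+2\ln2)p_2.$$

This completes the proof of (8).

### 4. Equiprobable values

Let $p_x=1/n$. Write $nq_k=c_k+\theta_k^0$ with integers $c_k$ and $0\le\theta^0_k<1$. Consider the polytope of vectors $\theta$ with

$$0\le\theta_k\le1,\qquad\sum_k\theta_k=\sum_k\theta_k^0,\qquad d\cdot\theta=d\cdot\theta^0.$$

On it, define

$$\Psi(\theta)=\sum_k\Big[\eta\Big(\frac{c_k+\theta_k}n\Big)-\frac{\eta(\theta_k)}n\Big].$$

Each summand has second derivative $n^{-1}[\theta_k^{-1}-(c_k+\theta_k)^{-1}]\ge0$, so $\Psi$ is convex. There are at most $n$ summands. Hence some vertex $\theta$ satisfies $\Psi(\theta)\ge\Psi(\theta^0)\ge S(q)-1/e$.

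A vertex has at most two fractional coordinates. Since $\sum_k\theta_k$ is an integer, it has either none or two that sum to one. Send $\lfloor c_k+\theta_k\rfloor$ values of $X$ to rank $k$. If one value remains, split it between the two fractional ranks with probabilities $\theta_k$. This channel has mean distance $d\cdot q$ and mutual information $\Psi(\theta)$.

### 5. Optimality of $1/e$

Let $p$ be uniform. Join the blank state to one middle state, and join the middle state to $n-2$ leaves. Put $w=1/e$ and $W=2w$.

Definition (4) gives $I_p(W)\ge2w\ln n$. The sorted version of $(1-w,0,\frac w{n-2},\dots,\frac w{n-2})$ is feasible in (5). For large $n$, therefore,

$$\mathcal B(W)\ge h(w)+w\ln(n-2).$$

Consider a final distribution with masses $a_0,a_1,a_2$ at distances $0,1,2$, where $a_1+2a_2\le2w$. A memory state of probability $s$ contributes at most $s\min\{\ln n,\ln(1/s)\}$ to the mutual information. Writing $a_2=w-t$, we obtain

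$$\Delta I-w\ln n\le\eta(a_0)+\eta(a_1)-t\ln n,\qquad a_1\le2t,\qquad|a_0-(1-w)|\le t.$$

If $t\ge1/\ln n$, the right-hand side is negative. Otherwise it is at most $\eta(1-w)+o(1)$. Thus $\liminf_n(\mathcal B-I^*)\ge\eta(w)=1/e$, which completes Theorem 1(i). ∎

## Appendix C: Uncorrelated memories

### 1. Proof of inequality (9)

Let $w_y$ attain (6), and let $q^y$ attain $\Phi_{p,d^y}(w_y)$. Put $\bar S=\sum_y\mu_yS(q^y)\ge\mathcal B(W)$.

Given $Y_0=y$, draw $K$ from $X$ by the interval coupling for $q^y$. By (B1), $K$ has conditional law $q^y$, and $p_X\le1/X\le1/K$. Set

$$M=\mathbb E\ln K,\qquad\epsilon=\frac1{1+M}.$$

Since $q^y_k\le1/k$, we have $M\le\bar S$. In the other direction we use a standard estimate (cf. Ref. [22]). The weights $k^{-1-\epsilon}$ sum to at most $1+1/\epsilon$, so Gibbs' inequality gives

$$\bar S\le(1+\epsilon)M+\ln(1+1/\epsilon)\le M+1+\ln(2+M).\tag{C1}$$

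For every state $v$ and value $x$, draw a mark $T_{v,x}$ uniformly from $(0,1)$, independently of everything else. Among the $K$ states nearest to $Y_0$, let $V$ be the one with the smallest mark $T_{v,X}$.

For every realization of the marks, the choice $Y_\tau=V$ has mean distance at most $\sum_y\mu_y\,d^y\cdot q^y\le W$. Thus $I^*(W)$ is at least the average of $I(X;V)$ over the marks.

Let $g(t)=\epsilon t^{\epsilon-1}$, whose integral over $(0,1)$ is one. Apply Gibbs' inequality to the law of $X$ given $V=v$, with the trial distribution proportional to $p_xg(T_{v,x})$. Averaging over the marks gives

$$I^*(W)\ge-\mathbb E\ln\left[p_X+\frac{\sum_{x\ne X}p_x\,g(T_{V,x})}{g(T_{V,X})}\right].$$

Condition on $(X,Y_0,K)$. The state $V$ depends only on the marks $T_{\cdot,X}$. Given those marks, the numerator has mean at most one.

The mark $T_{V,X}$ is the minimum of $K$ uniform variables and has mean $1/(K+1)$. By concavity of $t^{1-\epsilon}$, the mean of $1/g(T_{V,X})$ is at most $K^{\epsilon-1}/\epsilon$. The bracket therefore has conditional mean at most $(1+1/\epsilon)K^{\epsilon-1}$. Jensen's inequality yields

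$$I^*(W)\ge(1-\epsilon)M-\ln(1+1/\epsilon)\ge M-1-\ln(2+M).$$

With (C1) and $M\le\bar S$, we obtain $I^*(W)\ge\bar S-2\ln(2+\bar S)-2$. The right-hand side is nondecreasing in $\bar S\ge0$, so $\bar S$ may be replaced by $\mathcal B(W)$. ∎

### 2. Necessity of the logarithm

For an integer $\rho\ge1$, take a finite 3-regular graph with no cycle of length at most $2\rho$. Such graphs exist for every $\rho$ [23]. Let $n$ be its number of vertices, let $p$ and $\mu$ be uniform, and put $W=(\rho+1)/2$.

For $1\le j\le\rho$, each state has $3\cdot2^{j-1}$ states at distance $j$. Spread mass $1/\rho$ uniformly over each of these spheres. The resulting law has mean distance $W$, and its sorted version is feasible in (5). Since $I_p(W)=\ln n$, choosing $w_y=W$ in (6) gives

$$\mathcal B(W)\ge\ln\rho+\ln3+(W-1)\ln2.\tag{C2}$$

Now take any triple $(X,Y_0,Y_\tau)$ with mean distance at most $W$. Let $\nu_x$ be the law of $Y_\tau$ given $X=x$, and put $A=n\,\nu_X(Y_\tau)$. Then

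$$\Delta I\le\ln n-S(Y_\tau\mid X)=\mathbb E\ln A.$$

Given $(X,Y_\tau)$, each value of $Y_0$ has probability at most $1/A$. A ball of radius $s\ge0$ contains at most $3\cdot2^s$ states. Hence the variable $Z=3\cdot2^{\operatorname{dist}(Y_0,Y_\tau)}/A$ satisfies $\Pr(Z\le z)\le z$ for all $z>0$, and so $\mathbb E\ln Z\ge-1$. It follows that

$$I^*(W)\le W\ln2+\ln3+1.\tag{C3}$$

Subtracting (C3) from (C2) gives $\mathcal B-I^*\ge\ln\rho-1-\ln2$. By (C2), $\mathcal B\to\infty$, and by (9) and (C3), $\mathcal B=O(\rho)$. Hence $\mathcal B-I^*\ge\ln\mathcal B-O(1)$, which completes Theorem 1(ii). ∎
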